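Claude

*Autonomous unpublished manuscript*

*Article*

# The Cost of the Dyadic Phase in Pointwise Limit Laws for Wavelet Derivative Estimators

## Abstract

The variance of a linear wavelet estimator at a point $x$ and resolution $m$ depends on the dyadic phase $2^m x \bmod 1$ through the energy of the projection kernel. The central limit theorem of Bouzebda and Didi (2026) for inverse-probability-weighted derivative estimators therefore assumes that the phase converges or that the energy is phase invariant. We ask whether the second alternative ever occurs, and what a limit law costs when it does not.

For continuous, compactly supported scaling functions that reproduce affine functions, we show that the energy is never phase invariant, in any dimension and for any derivative order. We then study the stochastic term of the estimator, with its usual normalization and deterministic resolution levels, under conditional missing-at-random, moment and density stabilization assumptions. It has a limit law along some resolution sequence with bounded increments if and only if $x\in\mathbb Q^d$. At almost every $x$, no bandwidth within a power of $\log n$ of $n^{-\gamma}$, $0<\gamma<1/d$, gives a limit law, even if it is tailored to $x$. A factor $(\log n)^{A_n}$ suffices whenever $A_n\to\infty$. Finally, giving up compact support, we construct band-limited Schwartz scaling functions whose energies are phase invariant up to any prescribed derivative order.

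**Keywords:** wavelet estimators; derivative estimation; dyadic phase; asymptotic normality; refinable functions; missing-at-random responses

**MSC:** 62G08; 62G20; 42C40; 60F05; 37B10

## 1. Introduction

The normalized variance of a convolution kernel estimator converges to a constant. Wavelet estimators behave differently, because a wavelet projection commutes only with the translations of a dyadic grid. Their variance depends on the position of the evaluation point within its grid cell, and this position moves by the doubling map each time the resolution increases.

Antoniadis, Grégoire and McKeague [1] observed the resulting instability at non-dyadic points, and Hall and Patil [2] studied the oscillation of bias and variance. The periodic variance function also governs confidence bands. Its maximum was analyzed for spline wavelets in [3,4]. Bull [5] treated Daubechies wavelets and symlets with 6 to 20 vanishing moments by certified computation. These analyses of the maximum concern particular univariate wavelets, without derivatives.

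Bouzebda and Didi [6] meet the same phenomenon when estimating partial derivatives of regression-type functionals from stationary ergodic data with missing responses. Their limiting variance is proportional to the kernel energy

$$
V_\beta(\theta)=\int_{\mathbb R^d}K^{(\beta)}(\theta,\theta+v)^2\,dv .
$$

Their Theorem 3 is stated along resolution sequences $m(n)$ for which $2^{m(n)}x \bmod 1$ converges, unless $V_\beta$ is constant.

The statistician chooses both the wavelet and the resolution sequence. This suggests the following question: *can either choice be used to secure a limit law, and how much of the rate of convergence must be given up?*

Knowing that $V_\beta$ is nonconstant does not answer it. An infinite orbit of the doubling map might approach a single level set of $V_\beta$, and for $d\ge2$ these level sets are typically hypersurfaces. One may also skip the resolution levels at which the variance is inconvenient.

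Our first result is a rigidity theorem for continuous, compactly supported scaling functions that reproduce affine functions. If $V_\beta(2^m x)$ takes few values along a sufficiently long finite string of levels with bounded gaps, then $x$ is rational. The required length depends on the scaling function only through the size of its support. In particular, the phase-invariant alternative never occurs for the compactly supported wavelets of [6].

The second and third results concern the normalized stochastic term of the estimator, for these scaling functions and under the sampling assumptions of Section 3. A limit law can be obtained with bounded increments of $m(n)$, as is required for $2^{-m(n)}\asymp n^{-\gamma}$, exactly at the rational points. At almost every point, the bandwidth must depart from $n^{-\gamma}$ by more than every fixed power of $\log n$, and this threshold is sharp.

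The fourth result shows that the obstruction can be removed if rapid decay replaces compact support. Changing the Fourier phase of a Meyer scaling function makes any finite number of the energies exactly constant, without changing their means.

The proofs draw on several earlier ideas. We use the matrix form of the refinement equation of Daubechies and Lagarias [7]. Feng and Käenmäki [8, Theorem B and Remark 4.1] proved that a compact algebraic surface contains no nontrivial self-affine set, and indeed no infinite orbit of one invertible affine contraction. Lemma 2 adapts this principle to refinement matrices, which may be singular. The main new step passes from one contraction to the arbitrary sequence of contractions prescribed by the digits of $x$. It uses Zimin words [9], in the spirit of iteration lemmas for rational series [10]. The phase-invariant construction uses a theorem of Lazarev and Lieb [11].

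Section 2 defines the kernels and the estimator, and Section 3 states the assumptions and main results. Section 4 applies them to confidence intervals. Section 5 discusses limitations, and Section 6 contains the proofs.

### Notation

The letter $C$ denotes a finite constant that may vary between occurrences. We write $\theta_m(x)=2^m x-\lfloor 2^m x\rfloor\in[0,1)^d$, with the floor taken componentwise. A dyadic cube of generation $k$ is a dyadic subcube of the unit cube with side $2^{-k}$. A *limit law* of a sequence of random variables is the weak limit of a subsequence. The Fourier transform is $\hat f(\xi)=\int f(u)e^{-i\xi\cdot u}\,du$. The function $\pi(\cdot)$ is the propensity score, while $\pi$ alone is the usual constant.

## 2. Mathematical Background

### 2.1. Projection Kernels and Their Energy

For real functions $\phi,\tilde\phi$ on $\mathbb R^d$ and a multi-index $\beta$, let

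$$
K^{(\beta)}(u,v)=\sum_{k\in\mathbb Z^d}\phi(u-k)\,(\partial^\beta\tilde\phi)(v-k),
\qquad
V_\beta(\theta)=\int_{\mathbb R^d}K^{(\beta)}(\theta,v)^2\,dv. \tag{1}
$$

The kernel of [6] has $\tilde\phi=\phi$. The kernel is unchanged when the same integer vector is added to both arguments, so $V_\beta$ is $\mathbb Z^d$-periodic. We call it *phase invariant* if it is constant, and write $V=V_\beta$ when $\beta$ is fixed.

### 2.2. The Estimator and Its Stochastic Term

Let $(X_i,Y_i,\delta_i)_{i\ge1}$ be strictly stationary and ergodic, with natural filtration $(\mathcal F_i)$. The covariate $X_i\in\mathbb R^d$ has density $f_X$, and $\delta_i$ indicates whether $Y_i$ is observed. The target is $\partial^\beta r(\rho;x)$, where $r(\rho;x)=\mathbb E[\rho(Y)\mid X=x]f_X(x)$.

A deterministic sequence of nonnegative integers $m(n)$ is *admissible* if $h_n=2^{-m(n)}$ satisfies $h_n\to0$ and $nh_n^d\to\infty$. It may depend on $x$. Its phase is $\vartheta_n=\theta_{m(n)}(x)$. The oracle estimator of [6] equals $(nh_n^{d+2|\beta|})^{-1/2}\sum_{i\le n}\xi_{ni}$, where

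$$
\xi_{ni}=\frac{(-1)^{|\beta|}}{\sqrt{nh_n^d}}\,
\frac{\delta_i\,\rho(Y_i)}{\pi(X_i)}\,
K^{(\beta)}\Big(\frac{x}{h_n},\frac{X_i}{h_n}\Big).
$$

The feasible estimator uses an estimate of $\pi(\cdot)$. We study the normalized stochastic term

$$
Z_n=\sum_{i=1}^n\big(\xi_{ni}-\mathbb E[\xi_{ni}\mid\mathcal F_{i-1}]\big).
$$

For independent observations, this is exactly the centered and normalized oracle estimator. In general, every statement about $Z_n$ transfers to an oracle or feasible estimator $\widehat{\partial^\beta r}_n$ along any resolution sequence for which

$$
\sqrt{nh_n^{d+2|\beta|}}\,\big(\widehat{\partial^\beta r}_n(\rho;x)-\partial^\beta r(\rho;x)\big)=Z_n+o_{\mathbb P}(1). \tag{2}
$$

Ensuring (2) is the role of the centering, bias and propensity conditions (CLT.6)–(CLT.8) in [6].

## 3. Assumptions and Main Results

Conditions (W) concern the kernel. Conditions (D) concern the data and the point $x$.

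**(W.1)** The function $\phi$ is continuous and supported in $[-L,L]^d$, where $L\ge1$ is an integer. It satisfies $\phi(u)=\sum_k p_k\phi(2u-k)$ with finitely many nonzero real $p_k$.

**(W.2)** On $[0,1]^d$, every affine function is a linear combination of integer translates of $\phi$.

**(W.3)** The function $\partial^\beta\tilde\phi$ is nonzero in $L^2$, and $|\partial^\beta\tilde\phi(v)|\le C(1+\|v\|)^{-d-1}$.

**(D.1)** $\mathbb P(\delta_i=1\mid\mathcal F_{i-1},X_i,Y_i)=\pi(X_i)$, where $\pi(\cdot)\ge\pi_0>0$.

**(D.2)** $\mathbb E[\rho(Y_i)^2\mid\mathcal F_{i-1},X_i]=m_{\rho,2}(X_i)$ for a bounded function $m_{\rho,2}$. For some $\nu>2$, $\mathbb E[|\rho(Y_i)|^\nu\mid\mathcal F_{i-1},X_i]\le C$.

**(D.3)** Given $\mathcal F_{i-1}$, the vector $X_i$ has a density $f_i\le C$. Uniformly on a neighborhood of $x$, $n^{-1}\sum_{i\le n}f_i\to f_X$ in probability. The functions $m_{\rho,2}$, $\pi(\cdot)$ and $f_X$ are continuous at $x$, and
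$$
\kappa(x):=m_{\rho,2}(x)f_X(x)/\pi(x)>0.
$$

### 3.1. Discussion of the Assumptions

Conditions (W) hold for every real, compactly supported, $r$-regular orthonormal scaling function with $r\ge\max(1,|\beta|)$. For the polynomial reproduction in (W.2), see [12, Chapter 2]. No tensor product structure is required. They also cover the cubic B-spline kernel used in the simulations of [6]. The Haar kernel has $V_0\equiv1$, but it is discontinuous and does not reproduce affine functions.

Conditions (D) are a convenient set of martingale assumptions. Note that (D.1) imposes missingness at random conditionally on the past. They are used only to obtain the following standard lemma.

**Lemma 1.** *Assume* (D.1)–(D.3). *Suppose that $V$ is continuous and positive, and that*
$$
|K^{(\beta)}(u,v)|\le C(1+\|u-v\|)^{-d-1}. \tag{3}
$$
*These kernel properties hold under* (W.1)–(W.3). *Then, for every admissible sequence,*
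$$
Z_n\big/\sqrt{\kappa(x)V(\vartheta_n)}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).
$$
*The limit laws of $Z_n$ are therefore exactly the laws $\mathcal N(0,\kappa(x)c)$, where $c$ is a limit point of $V(\vartheta_n)$.*

### 3.2. Rigidity of the Kernel Energy

**Theorem 1.** *Assume* (W.1)–(W.3).

(i) *For all integers $g,s\ge1$, there is an integer $R=R(d,L,g,s)$ with the following property. Let $x\in\mathbb R^d$, and let $0\le m_0<\dots<m_R$ be integers with $m_j-m_{j-1}\le g$. If the numbers $V(2^{m_j}x)$ take at most $s$ distinct values, then*
$$
(2^{m_j}-2^{m_i})x\in\mathbb Z^d\quad\text{for some } i<j.
$$

(ii) *There are $C_0<\infty$ and $\varepsilon>0$ such that, for all $c\in\mathbb R$ and $k\ge1$, at most $C_0\,2^{(d-\varepsilon)k}$ closed dyadic cubes of generation $k$ meet $\{V=c\}$.*

*In particular, $V$ is not constant on any set of positive Lebesgue measure.*

### 3.3. Existence and Cost of a Limit Law

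A resolution sequence has *bounded increments* if $\sup_n\{m(n+1)-m(n)\}<\infty$. This holds whenever $h_n\asymp b_n$ for a reference bandwidth satisfying $b_{n+1}\asymp b_n$, such as $b_n=n^{-\gamma}(\log n)^a$.

**Theorem 2.** *Assume* (W.1)–(W.3) *and* (D.1)–(D.3). *The following are equivalent:*

(a) *$x\in\mathbb Q^d$;*

(b) *$Z_n$ converges in distribution for some admissible sequence with bounded increments;*

(c) *$Z_n$ has finitely many limit laws for some admissible sequence with bounded increments.*

*Under* (a), *the sequence in* (b) *can be chosen with $h_n\asymp n^{-\gamma}$, for any $\gamma\in(0,1/d)$.*

*Moreover, there is a positive integer $P=P(d,L,g,s)$ such that, if an admissible sequence has increments at most $g$ and gives at most $s$ limit laws, then all coordinates of $Px$ are dyadic rationals.*

**Remark 1.** For a sequence that skips no level, convergence is thus confined to finitely many cosets of the dyadic rationals. These cosets need not be trivial. For a tensor product of two identical univariate kernels, $V$ is constant along the orbit of $x=(1/3,2/3)$.

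**Remark 2.** Bounded increments cannot be replaced by slowly growing ones. If $m_{j+1}-m_j\to\infty$, then $x=\sum_j2^{-m_j}$ is irrational and $\theta_{m_j}(x)\to0$.

At a typical point, much larger increments are needed.

**Theorem 3.** *Assume* (W.1)–(W.3). *There is a Lebesgue null set $\mathcal X\subset\mathbb R^d$, depending only on the kernel, such that the following holds for every $x\notin\mathcal X$ satisfying* (D.1)–(D.3) *and every $\gamma\in(0,1/d)$.*

(i) *Let $m(n)$ be any resolution sequence, possibly depending on $x$, such that for some $A<\infty$ and all large $n$,*
$$
n^{-\gamma}(\log n)^{-A}\le h_n\le n^{-\gamma}(\log n)^{A}.
$$
*Then $Z_n$ has infinitely many limit laws.*

(ii) *For every $A_n\to\infty$ and every $\vartheta\in[0,1)^d$, there is an admissible sequence such that*
$$
n^{-\gamma}(\log n)^{-A_n}\le h_n\le n^{-\gamma}
$$
*for all large $n$, and $\vartheta_n\to\vartheta$. Along this sequence, $Z_n\xrightarrow{\mathcal D}\mathcal N(0,\kappa(x)V(\vartheta))$.*

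**Remark 3.** Suppose that bias control requires $h_n\le n^{-\gamma}$. At almost every point, convergence of $Z_n$ then inflates the standard error, infinitely often, by more than any fixed power of $\log n$. By part (ii), requiring convergence of the phase, as in [6], has the same threshold as requiring only convergence of the variance.

### 3.4. Phase-Invariant Kernels

By a *Meyer scaling function* we mean a function $\phi_0$ on $\mathbb R$ whose Fourier transform $a$ is smooth, even and nonnegative, equals $1$ on $[-2\pi/3,2\pi/3]$, vanishes outside $[-4\pi/3,4\pi/3]$, and satisfies $\sum_l a(\xi+2\pi l)^2=1$.

**Theorem 4.**

(i) *For every integer $r\ge0$ and every Meyer scaling function $\phi_0$, there is a real orthonormal Schwartz scaling function $\phi_*$ with $|\hat\phi_*|=\hat\phi_0$ and the following property. In every dimension $d$, the kernel* (1) *with $\phi=\tilde\phi=\phi_*^{\otimes d}$ satisfies*
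$$
V_\beta(\theta)=\prod_{j=1}^d\|\phi_0^{(\beta_j)}\|_2^2
\qquad\text{for all }\theta,\text{ whenever }\max_j\beta_j\le r.
$$
*This constant is the mean energy of the original Meyer kernel. For such $\beta$, under* (D.1)–(D.3), *$Z_n$ converges to the same normal law along every admissible sequence.*

(ii) *No real, band-limited, orthonormal Schwartz scaling function on $\mathbb R$ has phase-invariant energies of all orders simultaneously.*

## 4. Application to Confidence Intervals

The interval in Section 3.4 of [6] uses the energy at phase zero. Let $\hat\kappa_n\to\kappa(x)$ in probability. Let $G$ be the standard normal distribution function, let $z=G^{-1}(1-\alpha/2)$, and put

$$
I_n(c)=\left[\widehat{\partial^\beta r}_n(\rho;x)\pm z\sqrt{\frac{\hat\kappa_n\,c}{nh_n^{d+2|\beta|}}}\right].
$$

**Corollary 1.** *Assume* (W.1)–(W.3), (D.1)–(D.3) *and* (2), *for an admissible sequence with bounded increments. If $x\notin\mathbb Q^d$, the coverage probability of $I_n(V(0))$ has infinitely many limit points. The coverage probability of $I_n(V(\vartheta_n))$ tends to $1-\alpha$ whether or not $x$ is rational.*

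**Proof.** By Lemma 1, Slutsky's theorem and the continuity of $G$, the coverage of $I_n(c_n)$ is
$$
2G\big(z\sqrt{c_n/V(\vartheta_n)}\big)-1+o(1)
$$
for any positive deterministic $c_n$. Taking $c_n=V(\vartheta_n)$ gives the second claim. For $c_n=V(0)$, the main term is a continuous, strictly decreasing function of $V(\vartheta_n)$, which has infinitely many limit points by Theorem 2. $\square$

For example, take the cubic B-spline with $\beta=1$. The inner products of $\phi'$ with its shifts by $0,1,2,3$ are $\frac23,-\frac18,-\frac15,-\frac1{120}$. The nonzero values of $\phi$ are $(1,4,1)/6$ on the integers and $(1,23,23,1)/48$ on the half-integers. Hence $V(0)=4/15\approx0.267$, the constant used in [6], while $V(1/2)=121/512\approx0.236$.

## 5. Concluding Remarks

For the compactly supported kernels considered here, the choice of resolution secures a limit law without loss of rate only at rational points. A phase-invariant band-limited kernel secures one at rational and irrational points alike. If only a confidence interval is needed, it is enough to studentize with the actual phase.

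### Limitations

The results concern deterministic resolution levels and the normalization $\sqrt{nh_n^{d+2|\beta|}}$. Their transfer to the full estimation error requires (2). The constants $R$ and $P$ are explicit but of tower type, and we have not tried to optimize them. We do not determine whether a continuous orthonormal scaling function with exponential decay can be phase invariant.

## 6. Proofs

### 6.1. A Finite-Dimensional Representation

Assume (W.1)–(W.3). Let $I=\{1-L,\dots,L\}^d$ and $N=|I|$. Only the translates $\phi(\cdot-k)$ with $k\in I$ can be nonzero on $[0,1]^d$. Define
$$
\Phi(\theta)=\big(\phi(\theta-k)\big)_{k\in I},\qquad
Q(u)=\Big\|\sum_{k\in I}u_k\,(\partial^\beta\tilde\phi)(\cdot-k)\Big\|_2^2 .
$$

The quadratic form $Q$ on $\mathbb R^N$ is positive definite. Indeed, for $u\ne0$, the Fourier transform of the sum is the product of a nonzero $L^2$ function and a trigonometric polynomial that is nonzero almost everywhere.

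For $e\in\{0,1\}^d$, let $S_e\theta=(\theta+e)/2$ and $T_e=(p_{l+e-2k})_{k,l\in I}$. By (1), (W.1) and (W.2), there is a linear map $\Lambda:\mathbb R^N\to\mathbb R^d$ such that, on $[0,1]^d$,
$$
V(\theta)=Q(\Phi(\theta)),\qquad
\Phi(S_e\theta)=T_e\Phi(\theta),\qquad
\Lambda\Phi(\theta)=\theta. \tag{4}
$$
Since constants are reproduced, $\Phi$ never vanishes. Thus $V$ is continuous and positive. The bound (3) follows from (W.3) and the compact support of $\phi$.

Let $\mathcal E_s$ be the space of functions on $[0,1]^d$ that are real polynomials of degree at most $2s$ in the coordinates of $\Phi$. Its dimension is at most $J=\binom{N+2s}{2s}$. By (4), it is stable under $F\mapsto F\circ S_e$.

### 6.2. Proof of Lemma 1

Put $K_n(v)=K^{(\beta)}(\vartheta_n,\vartheta_n+v)=K^{(\beta)}(x/h_n,x/h_n+v)$. Condition on $X_i$, then substitute $X_i=x+h_nv$ in the integral against $f_i$. For $1\le t\le\nu$, this gives
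$$
\mathbb E[|\xi_{ni}|^t\mid\mathcal F_{i-1}]
\le C(nh_n^d)^{-t/2}h_n^d\int|K_n|^t
\le C(nh_n^d)^{-t/2}h_n^d .
$$
Taking $t=1$ and $t=\nu$, we obtain
$$
\sum_{i\le n}\big(\mathbb E[\xi_{ni}\mid\mathcal F_{i-1}]\big)^2\le Ch_n^d,
\qquad
\sum_{i\le n}\mathbb E[|\xi_{ni}|^\nu\mid\mathcal F_{i-1}]\le C(nh_n^d)^{1-\nu/2}.
$$
Both bounds tend to zero. By conditional Jensen's inequality, the second gives the conditional Lyapunov condition for the centered array.

By (D.1) and (D.2),
$$
\sum_{i\le n}\mathbb E[\xi_{ni}^2\mid\mathcal F_{i-1}]
=\int\frac{m_{\rho,2}(x+h_nv)}{\pi(x+h_nv)}
\Big(\frac1n\sum_{i\le n}f_i(x+h_nv)\Big)K_n(v)^2\,dv .
$$
The factor multiplying $K_n^2$ is bounded. It converges to $\kappa(x)$ in probability, uniformly for bounded $v$. Since (3) controls the tails uniformly in $n$, the integral equals $\kappa(x)V(\vartheta_n)+o_{\mathbb P}(1)$.

The function $V$ is bounded above and away from zero. The martingale central limit theorem [13, Corollary 3.1] therefore applies after division by $\sqrt{\kappa(x)V(\vartheta_n)}$. The description of the limit laws follows by extracting subsequences along which $V(\vartheta_n)$ converges. $\square$

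### 6.3. Proof of Theorem 1

We first treat the iterates of one contraction, adapting [8, Remark 4.1].

**Lemma 2.** *Let $S=S_{e_1}\circ\dots\circ S_{e_k}$ with $k\ge1$, and let $z\in[0,1]^d$. If the sequence $V(S^jz)$, $j\ge0$, takes finitely many values, then $Sz=z$.*

**Proof.** Let $y$ be the fixed point of $S$, so that $S^jz=y+2^{-kj}(z-y)$. By continuity and the hypothesis, $V(S^jz)=V(y)$ for all large $j$.

Put $T=T_{e_1}\cdots T_{e_k}$ and $E=T^N\mathbb R^N$. The restriction $T|_E$ is a bijection of $E$, so we may define real vectors
$$
u_j=(T|_E)^{j-N}\,T^N\Phi(z),\qquad j\in\mathbb Z.
$$
For $j\ge N$, we have $u_j=\Phi(S^jz)$. Hence, by (4), for all large $j$,
$$
Q(u_j)=V(y),\qquad \Lambda u_j=y+2^{-kj}(z-y). \tag{5}
$$

Each coordinate of $u_j$ is a finite sum of terms $P_\lambda(j)\lambda^j$, with $P_\lambda$ a polynomial and $\lambda\in\mathbb C\setminus\{0\}$. Such sequences form an algebra. Each satisfies a linear recurrence that can be solved backwards, so one that vanishes for all large $j$ vanishes on $\mathbb Z$. Consequently, (5) holds for every $j\in\mathbb Z$.

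Since $Q$ is positive definite, the first identity shows that $(u_j)_{j\in\mathbb Z}$ is bounded. Letting $j\to-\infty$ in the second gives $z=y$. $\square$

The next lemma is the classical unavoidability of Zimin words [9]. A *factor* of a word is a block of consecutive letters.

**Lemma 3.** *Let $R_0=1$ and $R_{j+1}=R_j(q^{R_j}+1)$. Every word of length $R_j$ over $q$ letters has a factor $u_j$ constructed as follows: $u_0$ is a letter, and $u_{i+1}=u_iw_iu_i$ for $0\le i<j$, where the words $w_i$ may be empty.*

**Proof.** The case $j=0$ is trivial. Split a word of length $R_{j+1}$ into $q^{R_j}+1$ blocks of length $R_j$. Two blocks coincide. By induction they contain the same factor $u_j$, and the two occurrences give $u_jw_ju_j$. $\square$

**Proof of part (i).** Let $\mathcal B$ be the set of compositions of between $1$ and $g$ of the maps $S_e$. We regard it as an alphabet of size $q=\sum_{i=1}^g2^{di}$, and take $R=R_{J+1}$. This number depends only on $d,L,g,s$. For a word $u=\sigma_1\cdots\sigma_\ell$, put $S_u=\sigma_\ell\circ\dots\circ\sigma_1$. Then $S_{vu}=S_u\circ S_v$.

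Let $\mathcal C$ be the set of values $V(2^{m_j}x)$, and put
$$
F=\prod_{c\in\mathcal C}(V-c)\in\mathcal E_s .
$$
List the phases in reverse order, as $z_t=\theta_{m_{R-t}}(x)$ for $0\le t\le R$. For each $m$, we have $\theta_m(x)=S_e\theta_{m+1}(x)$ with $e=\lfloor2\theta_m(x)\rfloor$. There are therefore letters $\sigma_1,\dots,\sigma_R\in\mathcal B$ such that
$$
z_t=\sigma_t(z_{t-1})\quad(1\le t\le R),\qquad F(z_t)=0\quad(0\le t\le R). \tag{6}
$$

Apply Lemma 3 to $\sigma_1\cdots\sigma_R$. Suppose that the resulting factor $u_{J+1}$ begins with $\sigma_{t+1}$. Its prefixes $u_0,\dots,u_J$ begin at the same place. Define
$$
W_i=\operatorname{span}\{F\circ S_u:\ u\text{ is a prefix of }u_i\},
$$
where both the empty word and $u_i$ count as prefixes. By (6), every function in every $W_i$ vanishes at $z_t$. Moreover,
$$
W_0\subset W_1\subset\dots\subset W_{J+1}\subset\mathcal E_s .
$$
Since $\dim\mathcal E_s\le J$, there is an $i\le J$ with $W_i=W_{i+1}$.

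Let $v=u_iw_i$, which is a nonempty word. If $u$ is a prefix of $u_i$, then $vu$ is a prefix of $u_{i+1}$. Therefore
$$
(F\circ S_u)\circ S_v=F\circ S_{vu}\in W_{i+1}=W_i .
$$
Thus $W_i$ is stable under composition with $S_v$. It contains $F$, so it contains $F\circ S_v^j$ for every $j\ge0$. Evaluating at $z_t$ shows that $V(S_v^jz_t)\in\mathcal C$ for every $j\ge0$.

Lemma 2 now gives $z_t=S_vz_t=z_{t+|v|}$. Two of the phases $\theta_{m_j}(x)$ therefore coincide, as required. $\square$

**Proof of part (ii).** The unit sphere of $\mathcal E_1$ in the supremum norm is compact, and hence equicontinuous. Choose $k_0\ge1$ so that each of its elements oscillates by at most $1/2$ on every closed dyadic cube of generation $k_0$. Every nonzero $F\in\mathcal E_1$ is then free of zeros on at least one such cube, namely one containing a maximum point of $|F|$.

A closed dyadic cube has the form $S([0,1]^d)$, where $S$ is a composition of maps $S_e$. For a cube of positive generation, $V$ cannot be constant on it. Otherwise Lemma 2 would show that $S$ fixes all its points. It follows that $V$ is nonconstant on the unit cube as well.

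Thus $(V-c)\circ S$ is a nonzero element of $\mathcal E_1$ for every $c$ and every dyadic cube. Among the $2^{dk_0}$ descendants of that cube $k_0$ generations later, at least one misses $\{V=c\}$. By induction, at most $(2^{dk_0}-1)^j$ cubes of generation $jk_0$ meet $\{V=c\}$. The claim follows with $C_0=2^{dk_0}$ and with $\varepsilon$ defined by $2^{(d-\varepsilon)k_0}=2^{dk_0}-1$. $\square$

### 6.4. Proof of Theorem 2

If $x\in\mathbb Q^d$, then $\theta_m(x)$ is eventually periodic, say with period $\ell$. The sequence $m(n)=\ell\lfloor\gamma\log_2(n)/\ell\rfloor$ is admissible, has bounded increments, and satisfies $h_n\asymp n^{-\gamma}$. Its phase is eventually constant, so Lemma 1 gives (b). Clearly (b) implies (c).

It remains to prove the last assertion, which shows that (c) implies (a). With $R$ from Theorem 1, set
$$
P=\prod_{0\le i<j\le gR}(2^j-2^i).
$$
Let $m_0<m_1<\cdots$ be the values of $m(n)$ that are at least $m(1)$. The sequence tends to infinity with upward steps at most $g$, so $m_j-m_{j-1}\le g$. By Lemma 1, the set $\mathcal C$ of limit points of $V(2^{m_j}x)$ has at most $s$ elements.

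Let $y\in[0,1]^d$ be any limit point of $\theta_{m_j}(x)$. Take a subsequence converging to $y$ along which the differences $\ell_i=m_{j+i}-m_j$, $0\le i\le R$, do not depend on $j$. Continuity and periodicity give $V(2^{\ell_i}y)\in\mathcal C$ for every $i$. Since $\ell_R\le gR$, Theorem 1(i) yields $Py\in\mathbb Z^d$.

Let $\Delta_m$ be the distance from $2^mPx$ to $\mathbb Z^d$ in the maximum norm. As $y$ was an arbitrary limit point, $\Delta_{m_j}\to0$. For $m_j\le m<m_{j+1}$ we have $\Delta_m\le2^g\Delta_{m_j}$, so $\Delta_m\to0$.

However, $\Delta_{m+1}=2\Delta_m$ whenever $\Delta_m\le1/4$. Hence $\Delta_m=0$ for all large $m$, which means that $2^mPx\in\mathbb Z^d$. $\square$

### 6.5. Proof of Theorem 3

By periodicity, it suffices to construct the null set in $[0,1)^d$. Under Lebesgue measure, the vectors of binary digits of $x$ are independent and uniform on $\{0,1\}^d$. In this proof, dyadic cubes are half-open.

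**Part (i).** We use the following form of the Lovász local lemma [14, Lemma 5.1.1]. Suppose that each of $\ell$ events is independent of the family of all but at most $D$ of the others, and has probability at most $y(1-y)^D$, where $0\le y<1$. Then the probability that none occurs is at least $(1-y)^\ell$.

Fix positive integers $B$ and $s$. Choose $k=k(B,s)$ so large that $\mu=sC_02^{-\varepsilon k}$ satisfies
$$
8k\mu\le1,\qquad 4B\mu\le1 .
$$
Let $H$ be a union of cubes of generation $k$ with measure at most $\mu$. The event $\{\theta_m(x)\in H\}$ has probability at most $\mu$ and depends only on digits $m+1,\dots,m+k$. The local lemma applies with $D=2k-2$ and $y=2\mu$, because $(1-2\mu)^{2k-2}\ge1-4k\mu\ge1/2$.

Let $M_j$ be the set of integers in $[j^2,\,j^2+B\log j]$. Then
$$
\operatorname{Leb}\{x:\theta_m(x)\notin H\text{ for all }m\in M_j\}
\ge(1-2\mu)^{|M_j|}\ge e^{-4\mu(B\log j+1)}\ge\frac1{ej}.
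$$
For large $j$, these events depend on disjoint sets of digits. By the second Borel–Cantelli lemma, almost every $x$ satisfies
$$
\theta_m(x)\notin H\ \text{ for all }m\in M_j,\qquad\text{for infinitely many }j. \tag{7}
$$
There are countably many triples $(B,s,H)$, so (7) holds for all of them outside a single null set.

Fix $x$ outside this set and a resolution sequence as in (i). The sequence is admissible, and for some $A'$ and all large $n$,
$$
|m(n)-\gamma\log_2n|\le A'\log\log n .
$$
Suppose that the set $\mathcal C$ of limit points of $V(\vartheta_n)$ is finite, with $s$ elements. Choose an integer $B>6A'$. Let $H$ be the union of the cubes of generation $k(B,s)$ whose closures meet $V^{-1}(\mathcal C)$. By Theorem 1(ii), its measure is at most $\mu$. By compactness, $\operatorname{dist}(V(\theta),\mathcal C)$ is bounded away from zero on $[0,1)^d\setminus H$.

For large $j$, choose $n_j$ with
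$$
\big|\gamma\log_2n_j-j^2-\tfrac B2\log j\big|\le1 .
$$
Then $\log\log n_j\le3\log j$, and so $m(n_j)\in M_j$, for all large $j$. By (7), $V(\vartheta_{n_j})$ stays a fixed distance from $\mathcal C$ for infinitely many $j$. This is impossible for a bounded sequence with limit set $\mathcal C$. Lemma 1 completes the proof of (i).

**Part (ii).** Put $B_k=2k\,2^{dk}$ and fix a cube of generation $k$. The events that $\theta_m(x)$ lies in this cube, for $m=t,t+k,t+2k,\dots$, are independent and have probability $2^{-dk}$. The probability of no visit during $[t,t+B_k\log t]$ is therefore at most
$$
\exp\big(-2^{-dk}B_k\log(t)/k\big)=t^{-2}.
$$
Apply the first Borel–Cantelli lemma to each dyadic cube. Outside a further null set, there are numbers $t_k(x)<\infty$ such that every cube of generation $k$ is visited during $[t,t+B_k\log t]$, for every integer $t\ge t_k(x)$.

We may assume that $A_n\le\log\log n$. Let $\tau_n=\lceil\gamma\log_2n\rceil$, and choose $k_n\to\infty$ so slowly that, for large $n$,
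$$
\tau_n\ge t_{k_n}(x),\qquad 1+B_{k_n}\log\tau_n\le A_n\log_2\log n .
$$
Let $m(n)$ be the first $m\ge\tau_n$ for which $\theta_m(x)$ lies in the cube of generation $k_n$ containing $\vartheta$. Then $\vartheta_n\to\vartheta$, and
$$
0\le m(n)-\gamma\log_2n\le A_n\log_2\log n .
$$
This gives the bounds on $h_n$, and admissibility follows because $\gamma d<1$. Lemma 1 gives the limit law. $\square$

### 6.6. Proof of Theorem 4

Let $\phi=\tilde\phi$ be a real Schwartz function on $\mathbb R$, and put
$$
\mathcal Z(\theta,\xi)=\sum_{l\in\mathbb Z}\hat\phi(\xi+2\pi l)\,e^{2\pi il\theta}.
$$
Poisson summation gives $\sum_k\phi(\theta-k)e^{ik\xi}=e^{i\theta\xi}\mathcal Z(\theta,\xi)$. Hence $|\mathcal Z|$ is even and $2\pi$-periodic in $\xi$. By Plancherel's theorem, for every integer $b\ge0$,
$$
V_b(\theta)=\frac1{2\pi}\int_{\mathbb R}\xi^{2b}\,|\hat\phi(\xi)|^2\,|\mathcal Z(\theta,\xi)|^2\,d\xi. \tag{8}
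$$

**Part (i).** Let $a=\hat\phi_0$, and let $\omega\in C_c^\infty((0,\pi/3))$ be real. Define an odd smooth function $\chi$ by $\chi(\pi+t)=\omega(t)$ for $0<t<\pi/3$, with $\chi=0$ elsewhere on $[0,\infty)$. Set
$$
\hat\phi_*=a\,e^{i\chi}.
$$
Then $\phi_*$ is real and Schwartz. Its integer translates are orthonormal, since $|\hat\phi_*|=a$.

The function $\hat\phi_*(2\xi)$ vanishes outside $(-2\pi/3,2\pi/3)$, and $\hat\phi_*=1$ on this interval. Its translates by nonzero multiples of $2\pi$ vanish on $[-4\pi/3,4\pi/3]$. Therefore
$$
\hat\phi_*(2\xi)=\Big(\sum_l\hat\phi_*(2\xi+4\pi l)\Big)\hat\phi_*(\xi),
$$
which is a refinement equation with a smooth $2\pi$-periodic filter. As $\hat\phi_*(0)=1$, the function $\phi_*$ generates a multiresolution analysis [15, Section 5.3].

For $0\le\xi\le4\pi/3$, only $l=0$ and $l=-1$ contribute to $\mathcal Z$. Thus
$$
|\mathcal Z(\theta,\xi)|^2
=1+2a(\xi)a(2\pi-\xi)\cos\big(2\pi\theta+\chi(\xi)+\chi(2\pi-\xi)\big).
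$$
The second term vanishes unless $|\xi-\pi|<\pi/3$. Using evenness in (8) and substituting $\xi=\pi\pm t$, we obtain
$$
V_b(\theta)=\|\phi_0^{(b)}\|_2^2+
\operatorname{Re}\Big(e^{2\pi i\theta}\int_0^{\pi/3}w_b(t)\,e^{i\omega(t)}\,dt\Big), \tag{9}
$$
where
$$
w_b(t)=\frac2\pi\,a(\pi+t)\,a(\pi-t)\Big[(\pi+t)^{2b}a(\pi+t)^2+(\pi-t)^{2b}a(\pi-t)^2\Big].
$$

Lazarev and Lieb [11, Theorem 1.1] proved that, for finitely many real integrable functions $f_j$ on $[0,1]$, there is a real $\omega\in C_c^\infty((0,1))$ such that $\int_0^1f_je^{i\omega}=0$ for every $j$. Apply this result, after rescaling the interval, to $w_0,\dots,w_r$. By (9), $V_b\equiv\|\phi_0^{(b)}\|_2^2$ for $b\le r$. Formula (9) with $\omega=0$ shows that this is also the mean energy for $\phi_0$.

For the tensor product, $V_\beta(\theta)=\prod_jV_{\beta_j}(\theta_j)$. The bound (3) follows from rapid decay and the inequality $1+\|u-v\|\le(1+\|u-k\|)(1+\|v-k\|)$. Lemma 1 gives the assertion about $Z_n$.

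**Part (ii).** Orthonormality gives
$$
\int_0^1|\mathcal Z(\theta,\xi)|^2\,d\theta=\sum_l|\hat\phi(\xi+2\pi l)|^2=1 .
$$
Suppose that every $V_b$ is constant, and hence equal to its mean. By (8), for each $\theta$, all even moments of
$$
\xi\longmapsto|\hat\phi(\xi)|^2\big(|\mathcal Z(\theta,\xi)|^2-1\big)
$$
vanish. This function is even, continuous and compactly supported, so it is zero by the Weierstrass approximation theorem. Summing its $2\pi$-translates gives $|\mathcal Z|\equiv1$.

The winding number of the loop $\theta\mapsto\mathcal Z(\theta,\xi)$, $0\le\theta\le1$, is then defined for every $\xi$ and is independent of $\xi$ by continuity. But the identity $\mathcal Z(\theta,\xi+2\pi)=e^{-2\pi i\theta}\mathcal Z(\theta,\xi)$ lowers it by one. This contradiction, the classical argument that a continuous Zak transform has a zero, completes the proof. $\square$
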